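# On a Converse to the Bernstein-von Mises Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In regular problems, posterior quantiles can be used as confidence bounds. Cox and Freedman showed that Bayesian confidence sets have the wrong coverage for certain Gaussian priors in infinite dimensions. For quantiles, no change of prior will help. Take any identifiable model for independent, identically distributed observations, any fixed prior, and any real functional. If even one posterior quantile is an asymptotically valid confidence bound on a set of positive prior probability, the posterior must contract there at the rate $n^{-1/2+o(1)}$ or faster. At a slower rate $n^{-\gamma}$, at least the fraction $1-2\gamma$ of the posterior uncertainty is bias, on average over $\log n$; Freedman's priors attain this bound. If all quantiles are valid and the rate is $n^{-1/2+o(1)}$, the conclusions of the Bernstein-von Mises theorem must hold, outside a set of sample sizes having logarithmic density 0. No smoothness, domination, or moment conditions are imposed.

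## 1. Introduction

The 95th percentile of a posterior distribution is commonly read as a 95% confidence bound. When the rate of convergence is $1/\sqrt n$, the usual justification is the Bernstein-von Mises theorem. For a density at a point, or the solution to an ill-posed problem, the rate is slower and the justification is in doubt. Cox (1993) and Freedman (1999) gave Gaussian priors whose credible balls have the wrong coverage at almost every parameter drawn from the prior itself. Examples, however, leave room for hope that some better prior would put things right: a hierarchical one, a heavy-tailed one, or one built for the functional at hand.

This paper shows that, for posterior quantiles, there is no such prior. At parameters typical of the prior, root-$n$ is essentially the slowest rate at which the Bayesian and the frequentist can agree. Moreover, the only way to agree at that rate is through the normal curve.

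The closest earlier results concern Gaussian priors in Gaussian models, where the posterior is explicit. Johnstone (2010), Leahu (2011), and Knapik, van der Vaart and van Zanten (2011) treat linear functionals in that setting. Positive results at the root-$n$ rate are in Bickel and Kleijn (2012), Castillo and Nickl (2013), and Castillo and Rousseau (2015). At slower rates, coverage has been obtained by inflating the credible set (Szabó, van der Vaart and van Zanten, 2015; Rousseau and Szabó, 2020), or by recalibrating it (Chakraborty and Ghosal, 2021). Nickl (2015) discusses the gap between such results and exact coverage.

There are also impossibility theorems for irregular functionals that apply to all procedures (van der Vaart, 1991; Hirano and Porter, 2012). Those depend on local uniformity in the parameter. No uniformity is assumed here, and the obstruction is specific to Bayes' rule: frequentist bounds with correct pointwise coverage at slow rates are easily had by undersmoothing.

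The model and the prior are as follows.

(1) Given $\theta\in\Theta$, the observations $X_1,X_2,\ldots$ are independent with common law $P_\theta$. The parameter space and the sample space are standard Borel, and $\theta\to P_\theta$ is measurable and one-to-one. The quantity of interest is a real Borel function $\psi=\psi(\theta)$.

(2) The prior $\pi$ is a probability on $\Theta$ that does not depend on the sample size.

Write $P$ and $E$ for the joint law of $\theta$ and the data, and $P_\theta$, $E_\theta$ when $\theta$ is fixed. Let $\mathcal F_n$ be the $\sigma$-field generated by $X_1,\ldots,X_n$. Let $\mu_n$ be the posterior law of $\psi$, with distribution function $F_n$ and quantiles $q_n(p)=\inf\{x:F_n(x)\ge p\}$, for $0<p<1$. The frequentist coverage of $q_n(p)$ is

$$c_n(\theta,p)=P_\theta\{\psi(\theta)\le q_n(p)\}.\tag{3}$$

Throughout, $A$ is a Borel set with $\pi(A)>0$, and $\pi^A=\pi(\cdot\,|A)$. "In probability on $A$" refers to $P(\cdot\,|\,\theta\in A)$. Say that $q_n(p)$ is *valid on $A$* if $[p-c_n(\theta,p)]^+\to0$ in probability on $A$. This holds, in particular, if $\liminf c_n(\theta,p)\ge p$ for each $\theta\in A$. It is a weak form of probability matching in the sense of Welch and Peers (1963). Lower bounds are handled by changing the sign of $\psi$.

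To describe rates, let

$$M_n(\gamma)=\mu_n\{x:|x-\psi(\theta)|\le n^{-\gamma}\}.\tag{4}$$

The posterior has *exponent at least $\gamma$* on $A$ if $M_n(\gamma')\to1$ in probability on $A$ for all $\gamma'<\gamma$. It has *exponent at most $\gamma$* on $A$ if $M_n(\gamma')\to0$ in probability on $A$ for all $\gamma'>\gamma$.

Theorem 1 gives the restriction on rates, Theorem 2 measures the bias, and Theorem 3 is the converse of the title. Proofs are in Section 2. Section 3 has examples showing that the theorems are sharp. Section 4 considers validity at every parameter, rather than almost every parameter.

**Theorem 1.** Assume (1–2). If $q_n(p)$ is valid on $A$ for a single $p$, the posterior has exponent at least $1/2$ on $A$. The same is true if, instead, $[c_n(\theta,p)-p]^+\to0$ in probability on $A$.

Thus the "wobble" in Freedman's examples occurs for every prior with a nonparametric rate.

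**Corollary 1.** Assume (1–2). Fix $p$, and $\gamma<1/2$. For $\pi$-almost all $\theta$ such that $\limsup E_\theta M_n(\gamma)<1$,

$$\liminf_{n\to\infty}c_n(\theta,p)<p<\limsup_{n\to\infty}c_n(\theta,p).$$

*Proof.* Let $A$ be the set of such $\theta$ where the first inequality fails. If $\pi(A)>0$, Theorem 1 gives $\int E_\theta M_n(\gamma)\,d\pi^A\to1$, contradicting Fatou's lemma. The second inequality is proved the same way. QED

*Remarks.*

(i) The idea is easiest to see when the posterior is normal with non-random standard deviation $s_n$. For the Bayesian, the standardized errors at times $n<N$ have correlation $s_N/s_n$. For the frequentist, a symmetric function of $N$ observations has correlation at most $\sqrt{n/N}$ with any function of the first $n$. If there is no bias the two correlations agree, so $s_N\le s_n\sqrt{n/N}$. The work lies in dispensing with all information about the shape of the posterior.

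(ii) It matters that the prior is fixed, because the argument compares posteriors at different sample sizes.

To measure bias without moments, use the *normal score* of the truth,

$$Z_n=h_n(\psi),\qquad\text{where }h_n=\Phi^{-1}\circ F_n.\tag{5}$$

Here $\Phi$ is the standard normal distribution function, with density $\phi$. If the posterior is normal, $Z_n$ is the error of the Bayes estimate in units of posterior standard deviation. Let

$$b_n(\theta)=E_\theta Z_n,\qquad v_n=\int \operatorname{var}_\theta Z_n\;d\pi^A .$$

**Theorem 2.** Assume (1–2). Suppose the posterior has exponent at most $\gamma\ge0$ on $A$. Then $v_n+\int b_n^2\,d\pi^A\to1$, and

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{v_n}{n}\le2\gamma.\tag{6}$$

The Bayesian sees one unit of variance in $Z_n$. The frequentist sees at most $2\gamma$ units on average, and the rest is squared bias. At the rate $n^{-1/3}$, for instance, at least a third is bias. Freedman's priors give equality in (6), as shown in Section 3. By this measure, his examples are the most favorable ones possible at their rates.

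There are consequences for two-sided intervals. Let $\bar c_n(\theta)$ be the coverage of $[q_n(\alpha/2),\,q_n(1-\alpha/2)]$, and let $z=\Phi^{-1}(1-\alpha/2)$.

**Corollary 2.** Under the conditions of Theorem 2, the following hold for $\pi$-almost all $\theta\in A$.

(a) If $\gamma=0$, then $\liminf\bar c_n(\theta)=0$.

(b) If $2\gamma\,\alpha(1-\alpha)<4[\phi(z)-\alpha\phi(0)]^2$, then $\liminf\bar c_n(\theta)<1-\alpha$.

Part (a) covers logarithmic rates. For 95% intervals, part (b) covers $\gamma\le.06$. For larger $\gamma<1/2$, Corollary 1 shows that each tail separately has the wrong error rate. Whether the two discrepancies can be made to cancel is not settled here.

We come now to the boundary case. Let $\hat\psi_n=q_n(1/2)$ be the posterior median. A set of positive integers has logarithmic density 1 if the sum of $1/n$ over its members up to $N$ is asymptotic to $\log N$.

**Theorem 3.** Assume (1–2). Suppose $q_n(p)$ is valid on $A$ for every $p$, and the posterior has exponent at most $1/2$ on $A$. Then there are positive numbers $\sigma_n(\theta)$, and a non-random set $\mathcal N$ of logarithmic density 1, such that

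$$\sup_x\big|F_n\big(\hat\psi_n+\sigma_n(\theta)x\big)-\Phi(x)\big|\to0,\tag{7}$$

$$\sup_x\big|P_\theta\{\hat\psi_n-\psi(\theta)\le\sigma_n(\theta)x\}-\Phi(x)\big|\to0,\tag{8}$$

in probability on $A$, as $n\to\infty$ through $\mathcal N$.

*Remarks.*

(i) Displays (7) and (8) are the conclusions of the Bernstein-von Mises theorem, stated for distribution functions. The posterior and the sampling distribution are both nearly normal, with a common scale that does not depend on the data. All this is derived from coverage and rate alone; there need not be a likelihood.

(ii) Suppose that, for each $\theta\in A$, the posterior law of $\sqrt n\,[x-\psi(\theta)]$ converges in $P_\theta$-distribution to some random continuous law. Then all quantiles are valid on $A$ if and only if, for almost all $\theta\in A$, the limit is $\mathrm N(\sigma\xi,\sigma^2)$ with $\xi$ standard normal and $\sigma=\sigma(\theta)$ non-random. Sufficiency is clear. For necessity, pass to a subsequence along which (7) and (8) hold at almost every $\theta$, and use convergence of types.

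## 2. Complements and details

By exchangeability, $\mu_n$ can be taken symmetric in $X_1,\ldots,X_n$. The choice of version does not affect Theorems 1–3. A superscript $A$ marks objects computed from the prior $\pi^A$.

**Lemma 1.** (a) The variation distance between $\mu_n$ and $\mu_n^A$ tends to 0, almost surely on $\{\theta\in A\}$.

(b) There is a Borel set $A_0$ such that, almost surely, $\mu_n\{\psi\}\to1$ if $\theta\in A_0$, while $\mu_n\{\psi\}=0$ for all $n$ if $\theta\notin A_0$. If $A$ is disjoint from $A_0$, the $\mu^A_n$ are almost surely continuous.

(c) Suppose $A$ is disjoint from $A_0$, and either $(p-c_n)^+$ or $(c_n-p)^+$ tends to 0 in probability on $A$. Then $\int|c_n^A(\theta,p)-p|\,d\pi^A\to0$.

*Proof.* By (1), $\theta$ is almost surely a function of $X_1,X_2,\ldots$ (Doob, 1949). So $P(\theta\in A|\mathcal F_n)\to1$ on $\{\theta\in A\}$. The posterior for $\theta$ under $\pi^A$ is the original posterior conditioned on $A$, and (a) follows.

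For (b), list the atoms of $\mu_m$ as $\mathcal F_m$-measurable variables $a_{m1},a_{m2},\ldots$. By martingale convergence, $\mu_n\{a_{mi}\}\to1$ on $\{\psi=a_{mi}\}$. So either $\mu_n\{\psi\}=0$ for all $n$, or $\mu_n\{\psi\}\to1$. Given $\theta$, the second event has probability 0 or 1, by the Hewitt-Savage law. Let $A_0$ be the set where the probability is 1. If $A$ misses $A_0$, then $E^A\mu_n^A\{\psi\}=0$, because $\mu_n^A\ll\mu_n$. But this expectation is the expected sum of squares of the atoms of $\mu_n^A$.

For (c), on $A$ the event $\{\psi\le q_n(p)\}$ lies between $\{F_n(\psi)<p\}$ and $\{F_n(\psi)\le p\}$. Furthermore, $F_n(\psi)-F_n^A(\psi)\to0$, and $F_n^A(\psi)$ is uniform under $P^A$. Hence $\int|c_n-c_n^A|\,d\pi^A\to0$. Finally, $\int c_n^A\,d\pi^A=p$, so the positive and negative parts of $c_n^A-p$ have the same integral. QED

We now make three reductions.

First, discard $A_0$ from $A$. On $A_0$ the conclusion of Theorem 1 is automatic, and the hypotheses of Theorems 2 and 3 make $A\cap A_0$ null.

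Second, replace $\pi$ by $\pi^A$. By Lemma 1, exponents are unchanged, and $Z_n$ changes by $o(1)$ in probability. The change is $o(1)$ in $L_2$ as well. Indeed, on $A$ the original $F_n(\psi)$ equals the randomized probability transform of $\psi$, which is uniform under $P$; so $E^AZ_n^4\le3/\pi(A)$.

Third, replace $\psi$ by $\Phi(\psi)$. This does not affect coverage, normal scores, or exponents. The conclusions of Theorem 3 can be carried back through the third step by the delta method, since the posterior is almost surely consistent, and through the second by Lemma 1(a).

In proving the theorems, then, we may assume

(9) $A=\Theta$, $\ 0<\psi<1$, and every $\mu_n$ is continuous.

Now $F_n(\psi)$ is uniform and $Z_n$ is N(0,1), independently of $\mathcal F_n$. The coverage hypothesis at level $p$ becomes

$$E|c_n(\theta,p)-p|\to0.\tag{10}$$

The next lemma is well known (Efron and Stein, 1981; Dembo, Kagan and Shepp, 2001).

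**Lemma 2.** Let $X_1,\ldots,X_N$ be IID and $n<N$. Let $f=f(X_1,\ldots,X_n)$ and $g=g(X_1,\ldots,X_N)$ be square integrable, with $g$ symmetric.

(a) $\operatorname{cov}(f,g)^2\le(n/N)\operatorname{var}f\,\operatorname{var}g$.

(b) If $n=N-1$, then $\operatorname{var}g\le N\,E(g-f)^2$.

*Proof.* Hoeffding's decomposition writes $g-Eg$ as a sum of orthogonal terms indexed by the nonempty subsets of $\{1,\ldots,N\}$. Subsets of the same size give terms of the same variance. Conditioning on $X_1,\ldots,X_n$ retains the fraction $\binom ni/\binom Ni\le n/N$ of the subsets of size $i$. So $\operatorname{var}E(g|X_1,\ldots,X_n)\le(n/N)\operatorname{var}g$, and both claims follow. QED

### Successive bisection

**Lemma 3.** Assume (9). Let $n<N$ and $q=q_N(p)$. Then

$$\min(p,1-p)\,E|F_n(\psi)-F_n(q)|\le\tfrac14\sqrt{n/N}+E|c_N(\theta,p)-p|.$$

*Proof.* Let $g=p$ if $\psi>q$, and $g=p-1$ otherwise. We compute $E\{gF_n(\psi)\}$ twice. For the Bayesian, $E(g|\mathcal F_N)=0$, so

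$$E\{gF_n(\psi)\}=E\{g\,[F_n(\psi)-F_n(q)]\}\ge\min(p,1-p)\,E|F_n(\psi)-F_n(q)|.$$

For the frequentist, $g$ is a symmetric statistic with mean $p-c_N(\theta,p)$. Both $g$ and $F_n(\psi)$ have variance at most $1/4$. By Lemma 2(a),

$$E_\theta\{gF_n(\psi)\}\le\tfrac14\sqrt{n/N}+|c_N(\theta,p)-p|.$$

Integrate over $\theta$. QED

The lemma says that the later posterior is narrow on the scale $F_n$. That scale may be very irregular, and (10) comes with no rate, so iteration takes some care. We use a variant of Horstein's (1963) bisection scheme.

Fix $a\in[1,4)$ and an integer $w\ge5$. Put

$$\ell=w^2,\qquad k=\ell-4w,\qquad n_i=\lfloor a4^i\rfloor,\qquad t_j=n_{j\ell}.$$

Start with the single cell $(0,1)$. At stage $j=0,1,\ldots$, cut each cell into two intervals of equal $\mu_{t_j}$-mass, and repeat until $k$ rounds of cuts have been made. Cuts are made at the least median; a cell of mass 0 is cut at its midpoint.

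Let $K_{j,d}$ be the cell containing $\psi$ after $d$ rounds of stage $j$. Put $K_j=K_{j,0}$, so that $K_{j,k}=K_{j+1}$. Let

$$u_j=\mu_{t_j}(K_j).$$

Then $u_0=1$ and $\mu_{t_j}(K_{j+1})=2^{-k}u_j$. Also $E\log(1/u_j)\le jk\log2$, this being a conditional entropy. The cells are cut a little more slowly than the posterior contracts, so the posterior tends to stay inside one of them.

**Lemma 4.** Assume (9), and (10) for one $p$. With $C$ depending only on $p$,

$$\limsup_{J\to\infty}\frac1J\sum_{j=0}^JE(1-u_j)\le C2^{-w/2}.$$

*Proof.* The constant $C$ may change from line to line. Write $n=t_j$, $N=t_{j+1}$, $K=K_{j+1}$, and

$$R=\frac{\mu_n(K)}{\mu_N(K)}=2^{-k}\frac{u_j}{u_{j+1}}.$$

In this proof, the cells are those present at the end of stage $j$. They are $\mathcal F_n$-measurable. If $\mathcal C$ is an $\mathcal F_N$-measurable collection of cells,

$$E\{R\,1_{K\in\mathcal C}\,|\,\mathcal F_N\}\le\mu_n(\textstyle\bigcup\mathcal C).\tag{11}$$

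In particular, $ER\le1$. Let

$$B=\{x:|F_n(x)-F_n(q_N(p))|\le2^{w-\ell}\}.$$

Since $n/N\to4^{-\ell}$, Lemma 3 shows that for all large $j$,

$$E\mu_N(B^c)=P(\psi\notin B)\le C2^{-w}.\tag{12}$$

Call a cell *small* if its $\mu_n$-mass is at most $2^{2w-\ell}$, and *large* otherwise. The small cells that meet $B$ have total $\mu_n$-mass at most $4\cdot2^{2w-\ell}$. By (11), (12), and Markov's inequality,

$$P\{K\text{ small},\ R>2^{3w-\ell}\}\le C2^{-w}.\tag{13}$$

There are at most $2^{\ell-2w}$ large cells, and $F_n(\psi)$ is uniform given $\mathcal F_n$. So the chance that $K$ is large and $F_n(\psi)$ is within $2^{w+1-\ell}$ of an end of $F_n(K)$ is at most $4\cdot2^{-w}$. Off this event, if $K$ is large and $\psi\in B$, then $B\subset K$. By (12),

$$E\{1-u_{j+1};\ K\text{ large}\}\le C2^{-w}.\tag{14}$$

Now consider $D_j=\log(u_j/u_{j+1})=\log(2^kR)$, on three events.

- On $G_1=\{K\text{ small},\ R\le2^{3w-\ell}\}$, we have $D_j\le-w\log2$.
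- On $G_2=\{K\text{ large},\ u_{j+1}\ge1/2\}$, we have $D_j\le2(1-u_{j+1})$.
- On the remainder $G_3$, we have $D_j\le k\log2+\log^+R$.

By (13) and (14), $P(G_3)\le C2^{-w}$. Also $E(\log^+R)^2\le ER\le1$, and $k2^{-w}\le C2^{-w/2}$. With (14) and the Schwarz inequality, these estimates give

$$ED_j\le-w\log2\cdot P(G_1)+C2^{-w/2}$$

for all large $j$. On the other hand, $\sum_{j<J}ED_j=E\log(1/u_J)\ge0$. So the averages of $P(G_1)$ over $j<J$ have lim sup at most $C2^{-w/2}$. Finally, by (14),

$$E(1-u_{j+1})\le P(G_1)+P(G_3)+C2^{-w}.$$

QED

Write $|K|$ for the length of $K$. When $K_{j,d}$ is cut, let $\lambda_{j,d}$ be the fraction of its length that goes to the left-hand piece. Put

$$S_J=\sum_{j<J}\sum_{d<k}(2\lambda_{j,d}-1)^2 .$$

**Lemma 5.** Assume (9). Then $E|K_J|=2^{-kJ}$, and

$$E\big\{(2^{kJ}|K_J|)^{1/2}\exp(S_J/8)\big\}\le1.$$

*Proof.* The $\sigma$-fields generated by $\mathcal F_{t_j}$ and $K_{j,d}$ increase as the cuts are made. Given such a $\sigma$-field, $\psi$ is equally likely to lie in either piece of $K_{j,d}$. So the next cut multiplies the length by $(1\pm x)/2$ with equal chances, where $x=2\lambda_{j,d}-1$. This proves the first claim. For the second, use

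$$\tfrac12\big(\sqrt{1+x}+\sqrt{1-x}\big)\le1-x^2/8\le\exp(-x^2/8).$$

QED

*Proof of Theorem 1.* Fix $0<\gamma<1/2$ and $2\gamma<\kappa<1$. Take $w$ so large that $\kappa k>2\gamma\ell$. Given $n$, define $J$ by $t_J\le n<t_{J+1}$. If $n$ is large, Lemma 4 provides a non-random $j$ with $\kappa J\le j\le J$ and

$$E(1-u_j)\le2C2^{-w/2}/(1-\kappa).$$

Now $E\mu_n(K_j)$ is the expected sum of squares of the $\mu_n$-masses of the cells present at the start of stage $j$. These masses are martingales for $n\ge t_j$, so $E\mu_n(K_j)\ge Eu_j$. By Lemma 5,

$$n^\gamma E|K_j|=O\big(2^{(2\gamma\ell-\kappa k)J}\big)\to0.$$

Thus $M_n(\gamma)\ge\mu_n(K_j)$ with probability tending to 1, and

$$\liminf_{n\to\infty} EM_n(\gamma)\ge1-2C2^{-w/2}/(1-\kappa).$$

Let $w\to\infty$. QED

### Entropy

The data may be very informative about the remote digits of $\psi$ while the posterior is still wide. To remove that information, blur $\psi$. Let $V$ be N(0,1) and independent of everything else, let $0<\delta\le1$, and put $\psi^*=\psi+\delta V$. The posterior of $\psi^*$ has a smooth positive density $f_n^*$, with distribution function $F^*_n$. Put

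$$h_n^*=\Phi^{-1}\circ F_n^*,\qquad Z_n^*=h_n^*(\psi^*),\qquad H_n=-E\log f_n^*(\psi^*).$$

For $n<m$, let $T_{n,m}=h_n^*\circ(h_m^*)^{-1}$. This map is smooth, increasing, and $\mathcal F_m$-measurable. It carries $Z_m^*$ to $Z_n^*$.

**Lemma 6.** Assume (9).

(a) $H_0-H_n\le\log(1/\delta)+1$.

(b) If $n<m$ and $W=T_{n,m}'(Z_m^*)$, then

$$EW=E\{Z_n^*Z_m^*\},\qquad E\log W=H_m-H_n .$$

Consequently, $E(Z_n^*-Z_m^*)^2\le2(H_n-H_m)$, and $H_n$ is non-increasing.

(c) Suppose the exponent is at most $\gamma$, and $\gamma'>\gamma$. Then $E(Z_n^*-Z_n)^2\to0$ as $n\to\infty$, uniformly in $\delta\le n^{-\gamma'}$.

*Proof.* Each $H_n$ is at least the entropy of $\delta V$, and at most the entropy of a normal variable with variance $\frac14+\delta^2$. This gives (a).

For (b), $Z_m^*$ is N(0,1) given $\mathcal F_m$. The first identity therefore comes from $\int T'(z)\phi(z)\,dz=\int zT(z)\phi(z)\,dz$, which holds for smooth increasing $T$ by Fubini's theorem. For the second, $f_n^*=\phi(h_n^*)\,(h_n^*)'$, so

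$$W=\frac{f_n^*(\psi^*)}{f_m^*(\psi^*)}\cdot\frac{\phi(Z_m^*)}{\phi(Z_n^*)} .$$

Take logs and expectations. The last assertion follows from $W\ge1+\log W$. (This is the argument for Talagrand's (1996) transport inequality on the line.)

For (c), $F_n^*(\psi^*)=\int F_n(\psi+\delta V-\delta y)\phi(y)\,dy$. Choose $\gamma<\gamma''<\gamma'$. Then

$$E|F_n^*(\psi^*)-F_n(\psi)|\le EM_n(\gamma'')+P\{\sqrt2\,|V|>n^{\gamma'-\gamma''}\}\to0.$$

Since $Z_n$ and $Z_n^*$ are both N(0,1), their difference tends to 0 in probability and in $L_2$, uniformly in $\delta$. QED

*Proof of Theorem 2.* Under (9), $v_n+Eb_n^2=1$. Fix $\gamma'>\gamma$ and take $\delta=N^{-\gamma'}$. Let $v_n^*=E\operatorname{var}(Z_n^*|\theta,V)$. Apply Lemma 2(b) given $\theta$ and $V$, and then Lemma 6(b):

$$v_n^*\le nE(Z_n^*-Z_{n-1}^*)^2\le2n(H_{n-1}-H_n).$$

Therefore

$$\sum_{n=1}^N\frac{v_n^*}{n}\le2(H_0-H_N)\le2\gamma'\log N+2.\tag{15}$$

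By Lemma 6(c), $v_n^*-v_n\to0$ as $n\to\infty$, uniformly in $N\ge n$. Divide (15) by $\log N$, let $N\to\infty$, and let $\gamma'\downarrow\gamma$. QED

*Remark.* In (15), $H_0-H_N$ is the Shannon information in the data about $\psi^*$. The first inequality there holds at every sample size, with no hypothesis on coverage or rates.

*Proof of Corollary 2.* Suppose the conclusion fails. Replace $A$ by a subset of positive probability on which $\liminf\bar c_n>\epsilon>0$ in case (a), or $\liminf\bar c_n\ge1-\alpha$ in case (b). Work under $P^A$, where $Z_n$ is within $o(1)$ of a standard normal variable in $L_2$. Almost surely, the interval covers just when $|Z_n|\le z$. By Theorem 2, we may pass to a subsequence with $v_n\le2\gamma+o(1)$.

In case (a), $b_n$ is then asymptotically N(0,1). So the set where $|b_n|>z+1$ and $\operatorname{var}_\theta Z_n<\epsilon$ has probability bounded away from 0. On that set $\bar c_n<\epsilon$, by Chebychev's inequality. This is a contradiction.

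In case (b), let $g$ be the indicator of $|Z_n|>z$. Since $E^Ag\to\alpha$ and $(E_\theta g-\alpha)^+\to0$, we have $E_\theta g\to\alpha$ in $L_2$. So $\operatorname{cov}(g,|b_n|)\to0$, and

$$2\phi(z)-2\alpha\phi(0)=\lim\operatorname{cov}(g,|Z_n|)=\lim\operatorname{cov}(g,|Z_n|-|b_n|)\le\sqrt{2\gamma\,\alpha(1-\alpha)}.$$

The left side is positive, so this contradicts the condition on $\gamma$. QED

### The case of equality

In the rest of this section, assume (9) and the hypotheses of Theorem 3. There is now no room to spare in Lemmas 5 and 6. Near-equality in Lemma 6 will make the functions $h_n$ nearly affine functions of each other. Near-equality in Lemma 5 will make them nearly affine functions of $x$.

Fix $a$, so that $n_i=\lfloor a4^i\rfloor$. A *second draw at time $m$* is a variable $\psi'$ whose conditional law, given $\theta$ and $\mathcal F_m$, is $\mu_m$. Notice that $(\psi',X_1,\ldots,X_m)$ is distributed like $(\psi,X_1,\ldots,X_m)$. With $n=n_i$, $m=n_{i+d}$, and such a $\psi'$, let

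$$\Delta_{i,d}=2^d\,[h_n(\psi')-h_n(\psi)]-[h_m(\psi')-h_m(\psi)].\tag{16}$$

**Lemma 7.** For each fixed $d$, $\ I^{-1}\sum_{i<I}E|\Delta_{i,d}|\to0$ as $I\to\infty$.

*Proof.* We may take $d\ge1$. By (10), $P_\theta(Z_n\le x)\to\Phi(x)$ in probability for each $x$. Since $Z_n$ is N(0,1) under $P$, truncation shows that $b_n\to0$ in $L_2$. By Lemma 2(a), as $i\to\infty$,

$$E\{Z_nZ_m\}\le\sqrt{n/m}+E\{b_nb_m\}=2^{-d}+o(1).$$

Fix $\gamma'>1/2$. Blur with $\delta=N^{-\gamma'}$, where $N=n_{I+d}$. Write $T=T_{n,m}$ and $W_i=2^dT'(Z_m^*)$. By Lemma 6(b) and (c), $EW_i\le1+o(1)$ as $i\to\infty$, uniformly in $I>i$. By Lemma 6(a) and (b),

$$-\sum_{i<I}E\log W_i\le d(H_0-H_N)-Id\log2\le Id(2\gamma'-1)\log2+O(1).$$

For each $\epsilon>0$ there is a $C_\epsilon$ with $|x-1|\le\epsilon+C_\epsilon(x-1-\log x)$ for all $x>0$. Hence

$$\limsup_{I\to\infty}\frac1I\sum_{i<I}E|W_i-1|\le\epsilon+C_\epsilon\,d(2\gamma'-1)\log2.\tag{17}$$

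Let $\Delta^*_{i,d}$ be the blurred version of (16), with $\psi'$ blurred by an independent copy of $V$. It has the form $2^d[T(Z')-T(Z)]-(Z'-Z)$, where $Z$ and $Z'$ are independent N(0,1) variables given $\mathcal F_m$. Since $\Phi(1-\Phi)/\phi$ is bounded,

$$E|\Delta_{i,d}^*|\le E\int|2^dT'(x)-1|\;2\Phi(x)[1-\Phi(x)]\,dx\le\text{const.}\,E|W_i-1|.$$

By Lemma 6(c), $E|\Delta_{i,d}-\Delta^*_{i,d}|\to0$ as $i\to\infty$, uniformly in $I>i$. And $\Delta_{i,d}$ does not involve $\gamma'$ or $\epsilon$. Let $\gamma'\downarrow1/2$ and then $\epsilon\downarrow0$ in (17). QED

*Proof of Theorem 3.* Given $I$ and $w$, let $J=\lfloor I/\ell\rfloor$. Choose $j$ at random from $\{0,\ldots,J-1\}$ and $d$ at random from $\{0,\ldots,\ell-1\}$, independently of each other and of everything else. By Lemmas 4 and 7, we can let $w\to\infty$ with $I$, so slowly that $J\to\infty$ and

$$u_j\to1,\qquad\Delta_{j\ell,d}\to0\qquad\text{in probability.}\tag{18}$$

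The index $i=j\ell+d$ is within $o(1)$, in variation distance, of being uniform on $\{0,\ldots,I-1\}$. In Steps 1–4, limits are taken as $I\to\infty$, and probabilities include the choice of index.

*Step 1. Most cuts are near the midpoint.* By (18), there are non-random $J'\le J$ with $J'/J\to1$ and $u_{J'}\to1$ in probability. Let $t=t_{J'}$ and $\gamma'>1/2$. If $|K_{J'}|\le t^{-\gamma'}$, then $M_t(\gamma')\ge u_{J'}$. But $M_t(\gamma')\to0$, so $|K_{J'}|>t^{-\gamma'}$ with probability tending to 1. Lemma 5 and Markov's inequality now give

$$S_{J'}\le4(2\gamma'\ell-k)J'\log2+O_P(1).$$

Here $k/\ell\to1$ and $\gamma'>1/2$ is arbitrary. Also $S_J-S_{J'}\le k(J-J')$. So the bounded variable $S_J/(\ell J)$ tends to 0 in probability, and

$$ES_J=o(\ell J).\tag{19}$$

*Step 2. The earlier posterior is locally flat.* Write $\mu,F,h$ for $\mu_{t_j},F_{t_j},h_{t_j}$. Fix a positive integer $r$ and let $K=K_{j,d-r}$. This is defined with probability tending to 1, and $\mu(K)=2^{r-d}u_j$.

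By (19), $\lambda_{j,d-r+r'}\to1/2$ in probability for each fixed $r'\ge0$. Given the index, $\mathcal F_{t_j}$, and $K$, the cell $K_{j,d-r+r'}$ is equally likely to be any of the $2^{r'}$ descendants of $K$ at that depth. So all of these descendants are cut near their midpoints. The dyadic quantiles of $\mu(\cdot\,|K)$ are thus asymptotically equally spaced in $K$, and by monotonicity,

$$\sup_{x,y\in K}\left|\frac{F(y)-F(x)}{\mu(K)}-\frac{y-x}{|K|}\right|\to0\quad\text{in probability.}\tag{20}$$

*Step 3. The later posterior is normal.* Let $n=n_i$, and let $\psi'$ be a second draw at time $n$. Put $Z'=h_n(\psi')$ and $\zeta=h(\psi)$; both are N(0,1). By (18),

$$h(\psi')=\zeta+2^{-d}[Z'-Z_n+o_P(1)].$$

Since $F=\Phi\circ h$ and $d\to\infty$ in probability,

$$F(\psi')-F(\psi)=2^{-d}\phi(\zeta)\,[Z'-Z_n+o_P(1)].\tag{21}$$

The position of $F(\psi)$ in the interval $F(K)$ is uniform, and this interval has length $2^{r-d}u_j$. By (21), $\limsup P(\psi'\notin K)$ tends to 0 as $r\to\infty$. On the event $\psi'\in K$, (20) and (21) give

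$$\frac{\psi'-\psi}{s}+Z_n=Z'+o_P(1),\qquad\text{where }s=2^{-r}|K|\,\phi(\zeta).\tag{22}$$

If $r\to\infty$ slowly enough with $I$, then (22) holds without the restriction $\psi'\in K$.

Condition on the index, $\mathcal F_n$, and $\psi$. This fixes $s$ and $Z_n$, while $\psi'$ has law $\mu_n$ and $Z'$ is N(0,1). By (22), the $\mu_n$-law of $(x-\psi)/s+Z_n$ tends to N(0,1), in probability. Its quantiles therefore converge too. With $s_n=q_n(\Phi(1))-\hat\psi_n$, we get $s_n/s\to1$ and

$$\sup_x|F_n(\hat\psi_n+s_nx)-\Phi(x)|\to0,\qquad\frac{\psi-\hat\psi_n}{s_n}-h_n(\psi)\to0,\tag{23}$$

in probability.

*Step 4. The scale does not depend on the data.* Fix $r\ge1$ afresh, put $m=n_{i+r}$, and now let $\psi'$ be a second draw at time $m$. Since $i$ is nearly uniform, (23) holds at time $m$ as well as time $n$. At both times, it holds with $\psi'$ in place of $\psi$. Substitution in (16) gives

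$$\Delta_{i,r}=\Big(\frac{2^rs_m}{s_n}-1\Big)\frac{\psi'-\psi}{s_m}+o_P(1).$$

The left side tends to 0 by Lemma 7, and $(\psi'-\psi)/s_m$ tends in law to N(0,2). So $2^rs_m/s_n\to1$ in probability.

Let $\sigma_n(\theta)$ be the least $P_\theta$-median of $s_n$. Let $f$ and $g$ be $\log[s_n/\sigma_n(\theta)]$ and $\log[2^rs_m/\sigma_n(\theta)]$, each truncated to $[-1,1]$. Then $f-g\to0$ in probability. Apply Lemma 2(a), given $\theta$ and the index:

$$E\operatorname{var}_\theta f=E\operatorname{cov}_\theta(f,g)+o(1)\le2^{-r}+o(1).$$

Since $f$ does not involve $r$, it follows that $E\operatorname{var}_\theta f\to0$. But 0 is a $P_\theta$-median of $f$. So $f\to0$, that is, $s_n/\sigma_n(\theta)\to1$ in probability.

*Step 5. Conclusion.* Let $\rho_n\le2$ be the expected sum of the left sides of (7) and (8). The $P_\theta$-law of $Z_n$ tends to N(0,1) in probability, by (10). Together with (23) and Step 4, this shows that

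$$\frac1I\sum_{i<I}\rho_{\lfloor a4^i\rfloor}\to0\qquad\text{for each }a\in[1,4).$$

Integrate with respect to $da/a$. By dominated convergence, $\sum_{n<4^I}\rho_n\log(1+1/n)=o(I)$. So $\sum_{n\le N}\rho_n/n=o(\log N)$, and $\rho_n\to0$ along a set of logarithmic density 1. QED

## 3. Normal examples

In Freedman's model, each observation is an infinite sequence of independent $\mathrm N(\beta_i,1)$ variables. The average of $n$ observations is

$$Y_i=\beta_i+\epsilon_i/\sqrt n,\qquad i=1,2,\ldots,\tag{24}$$

the $\epsilon_i$ being IID N(0,1). Let the prior make the $\beta_i$ independent $\mathrm N(0,\tau_i^2)$ with $\sum\tau_i^2<\infty$, and take $\psi=\sum\beta_i$. The posterior of $\psi$ is normal, with variance $s_n^2$. Given $\beta$, the score $Z_n$ is normal with variance $v_n$. Here

$$s_n^2=\sum_i\frac{1}{n+\tau_i^{-2}},\qquad v_n=\frac1{s_n^2}\sum_i\frac{n}{(n+\tau_i^{-2})^2}.$$

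Suppose $\tau_i^2=i^{-\alpha}$ with $\alpha>1$. Approximating sums by integrals shows that $s_n^2$ is of order $n^{-1+1/\alpha}$, so the exponent $\gamma$ satisfies $2\gamma=1-1/\alpha$. Furthermore,

$$v_n\to\int_0^\infty\frac{du}{(1+u^\alpha)^2}\bigg/\int_0^\infty\frac{du}{1+u^\alpha}=1-\frac1\alpha .$$

Thus Theorem 2 is sharp for each $\gamma$ between 0 and $1/2$.

Suppose instead that $\tau_i^2=e^{-i}$, as in Freedman's Theorem 6. Then $s_n^2$ is asymptotic to $(\log n)/n$, while $v_n\to1$ and $Eb_n^2\to0$. All quantiles are valid. So the conclusion of Theorem 1 cannot be improved to contraction at the exact rate $1/\sqrt n$.

For Theorem 3, let each observation be a pair $(U,Y)$. Here $U>0$ has a known law, and $Y$ is $\mathrm N(\theta,1/U)$ given $U$. Take $\psi=\theta$, with a standard normal prior. The posterior is normal with variance $1/(1+Q_n)$, where $Q_n=U_1+\cdots+U_n$. Under $P_\theta$,

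$$Z_n=(\theta-\sqrt{Q_n}\,\xi)/\sqrt{1+Q_n}$$

with $\xi$ standard normal. So every quantile is valid. If $U$ is positive stable with index $\alpha<1$, the exponent is $1/(2\alpha)$ and the scale remains random. Hence (7) can fail at any exponent above $1/2$.

Next, put $x_k=\exp(e^k)$. Let $U=x_k$ with probability $k!/x_k$ for $k\ge1$, and $U=1$ otherwise. All moments of order below 1 are finite, so $Q_n=n^{1+o(1)}$ and the exponent is $1/2$. Along $n=\lfloor x_k/k!\rfloor$, however, $Q_n/x_k$ tends in law to a Poisson variable with mean 1, and (7) fails. So the exceptional sample sizes in Theorem 3 are really needed.

*Remark.* Theorem 1 has no analog for $\ell_2$-balls around the posterior mean, which is why real functionals are considered here. In (24), let $\beta_i=\pm1/i$ with independent fair signs. Sign changes preserve the problem and act transitively on the support of the prior. So a 95% credible ball has the same coverage at every point of the support, and that coverage must be at least 95%. Yet the rate is nonparametric.

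## 4. The exceptional null set

A prior can escape Corollary 1 by living on a small set where $\psi$ is estimable at the root-$n$ rate, such as a countable union of parametric models. If the prior has full support, this only moves the trouble elsewhere. The argument is by category, as in Section 4 of Freedman (1999). The following condition says that $\psi$ is an irregular functional.

(25) $\Theta$ is a Polish space, $\psi$ is continuous, and $\theta\to P_\theta$ is continuous in variation norm. There is a $\gamma<1/2$ such that each $\theta$ is the limit of a sequence $\theta_n$ with $\|P_{\theta_n}^n-P_\theta^n\|\to0$ and $\psi(\theta_n)>\psi(\theta)+n^{-\gamma}$ for large $n$.

**Theorem 4.** Assume (1–2) and (25). Suppose $\pi$ has full support. Fix $p$ and any version of the posterior. In each nonempty open set $O$, at least one of the following holds:

(a) $\liminf c_n(\theta,p)<p$ on a subset of positive prior probability;

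(b) $\liminf c_n(\theta,p)=0$ on a dense $G_\delta$.

*Proof.* Suppose (a) fails. By Theorem 1, $M_n(\gamma)\to1$ in probability on $O$. Along a subsequence, then,

$$P_\theta\{q_n(p)>\psi(\theta)+n^{-\gamma}\}\to0$$

for almost all $\theta\in O$. These $\theta$ are dense in $O$. For each of them, (25) gives $c_n(\theta_n,p)\to0$ along the subsequence.

The continuity assumptions make $c_n(\cdot,p)$ upper semicontinuous. So for each $m$, the set $\bigcup_{n\ge m}\{\theta\in O:c_n(\theta,p)<1/m\}$ is open and dense in $O$. Intersect over $m$ and use Baire's theorem. QED

For example, let $\Theta$ be the positive densities on $[0,1]$ with $r\ge1$ continuous derivatives, in the $C^r$ topology. Let $\psi(f)=f(x_0)$ with $x_0$ interior. To check (25), add $\eta^{r+1}g((x-x_0)/\eta)$ to $f$. Here $g$ is smooth with compact support, $\int g=0$, $g(0)=2$, and $\eta=n^{-1/(2r+2.5)}$. The squared Hellinger distance is $O(\eta^{2r+3})=o(1/n)$, and $\gamma=(r+1)/(2r+2.5)$ will do.

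Thus no prior with full support gives a valid 95% bound for $f(x_0)$ at every $f$, even asymptotically and one $f$ at a time. A kernel estimate with bandwidth $n^{-1/2}$ does give such a bound.

For another example, take (24) with

$$\Theta=\Big\{\beta:\sum i^2\beta_i^2<\infty\Big\},\qquad\psi=\sum\beta_i,\tag{26}$$

in the Sobolev norm. Adding $n^{-4/5}$ to each of the first $\lceil\sqrt n\rceil$ coordinates verifies (25), with $\gamma=1/3$. The last theorem uses this example to show that full support is needed in Theorem 4. It also shows that the null set in Corollary 1 cannot be removed.

**Theorem 5.** Assume (24) and (26). There is a prior on $\Theta$ such that $c_n(\beta,p)\to p$ for every $\beta\in\Theta$ and every $p$. The prior lives on a countable union of finite-dimensional sets, where the posterior contracts at the rate $n^{-1/2}$. At every other $\beta$, the rate is exactly $n^{-1/6}(\log n)^{-1/3}$.

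*Proof.* Let $\Theta_k$ be the set of $\beta$ with

$$\beta_{k+1}=k^{-1/4},\qquad\beta_{k+2}=-k^{-1/4},\qquad\beta_i=0\ \text{ for }i>k+2 .$$

These sets are closed in $\ell_2$ and disjoint. Give $\Theta_k$ prior weight proportional to $k^{-2}$. Within $\Theta_k$, make $\beta_1,\ldots,\beta_k$ IID N(0,1). The two spikes cancel in $\psi$; their purpose is to force undersmoothing.

Fix the true $\beta$, and let $d_k$ be its $\ell_2$-distance from $\Theta_k$. Since $\sum_{i>k}\beta_i^2=o(k^{-2})$, we have $k^{1/2}d_k^2\to2$. The log of the marginal likelihood of $\Theta_k$, relative to the likelihood at $\beta$, is

$$-\frac k2\log(n+1)+\frac12\sum_{i\le k}\Big(\epsilon_i^2-\frac{nY_i^2}{n+1}\Big)-\frac n2d_k^2+\sqrt n\,d_k\xi_k ,$$

where each $\xi_k$ is N(0,1). Uniformly in $k$, the sum is $O_P(k)$ by the strong law, and $\xi_k=O_P(\sqrt k)$ by a union bound. Apart from a term free of $k$, the log posterior weight of $\Theta_k$ is therefore

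$$-\tfrac12[1+o_P(1)]\,(nd_k^2+k\log n),\tag{27}$$

uniformly in $k$.

If $\beta\in\Theta_{k_0}$, put $k_n=k_0$. For $k\ne k_0$, $k^{1/2}d_k^2$ is bounded away from 0, so (27) shows that the posterior concentrates on $k=k_0$.

If $\beta$ is in no $\Theta_k$, put $k_n=\lfloor(n/\log n)^{2/3}\rfloor$. At $k=xk_n$, the last factor in (27) is asymptotic to $(2x^{-1/2}+x)\,k_n\log n$, which has a strict minimum at $x=1$. For all $k$, that factor is at least $\text{const.}\,nk^{-1/2}+k\log n$. So the posterior concentrates where $k/k_n\to1$.

Given $\Theta_k$, the posterior of $\psi$ is normal, with mean $\frac n{n+1}\sum_{i\le k}Y_i$ and variance $k/(n+1)$. Moreover,

$$\sum_{i\le k}Y_i=\psi(\beta)-\sum_{i>k}\beta_i+\frac1{\sqrt n}\sum_{i\le k}\epsilon_i .$$

Put $\sigma_n^2=k_n/n$. In the first case, the tail sum is 0. In the second it is $o(k_n^{-1/2})=o(\sigma_n)$, by the Schwarz inequality. By Kolmogorov's inequality, replacing $k$ by $k_n$ in the last term costs $o_P(\sigma_n)$, uniformly over the relevant $k$.

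In both cases, then, the posterior is asymptotically $\mathrm N(\psi(\beta)+\sigma_n\xi,\ \sigma_n^2)$, where $\xi=k_n^{-1/2}\sum_{i\le k_n}\epsilon_i$ is standard normal. The claims about coverage and rates follow. QED

To sum up, a fixed prior can give correct coverage at a nonparametric rate, but only on a set of parameters to which it assigns probability 0.
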